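\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{A Short Achievability Proof for Multi-Message Private Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-message private computation (MM-PC), $N\geq2$ non-colluding servers store the same $K$ files over a finite field. A user retrieves $P$ linearly independent combinations of the files, chosen from a public list of $M$, and no server may learn which ones. Gholami, Wan, Jahani-Nezhad, Sun, Ji and Caire established an achievable rate for $P<K$. Their proof assigns an index and a sign to every queried symbol, imports a redundancy theorem from coded caching, and proves privacy with a sign-matching algorithm. This paper gives a short, self-contained proof of their theorem, with zero error and over every finite field. The servers compute in an exterior algebra, and each query is a uniformly random matrix of full row rank. Decodability then follows from associativity, and the download cost is a count of monomials. The same proof shows that $M$ may be replaced in the rate formula by any integer $\mu\geq K$, which can increase the rate.
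\end{abstract}

\section{Introduction}

Private information retrieval (PIR) lets a user download one of $K$ files from $N$ replicated, non-colluding servers while hiding its choice from each of them. Sun and Jafar~\cite{SJpir} determined its capacity to be $\frac{1-1/N}{1-1/N^K}$.

In \textbf{private computation (PC)}~\cite{SJpc,MM}, the user wants one of $M$ linear combinations of the files. The capacity is unchanged, and the optimal scheme of~\cite{SJpc} reaches it through a careful choice of symbol indices and signs. In \textbf{multi-message PIR}~\cite{BU}, the user wants $P$ files at once, and a scheme arranged in rounds and stages outperforms $P$ separate retrievals.

Gholami {\it et al.}~\cite{G} introduced \textbf{multi-message private computation (MM-PC)}, which contains both problems. Their main result~\cite[Theorem~3]{G} is an achievable rate for retrieving $P<K$ combinations, and we know of no proof of it other than theirs. That proof builds the symbol indices recursively for three types of queries, and switches between two sign rules from round to round. Decodability is checked by a case analysis on parities~\cite[Appendix~A]{G}, and privacy by an algorithm that matches the signs of two demands~\cite[Appendix~B]{G}. The saving in download~\cite[Appendix~D]{G} rests on a determinantal identity of Wan {\it et al.}~\cite{Wan} and on a variant of it.

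Signs of this kind have also been studied in coded caching. Ma and Tuninetti~\cite{MT} describe the admissible coefficients through the cycles of a graph, and Cai {\it et al.}~\cite{Cai} use anticommuting signs for cache-aided linear computation. In distributed storage, Duursma, Li and Wang~\cite{DLW} use exterior algebra to remove the index bookkeeping from the construction of regenerating codes.

\paragraph*{Contributions}
We prove \cite[Theorem~3]{G} in full, using only linear algebra. The servers evaluate one fixed expression, $\sum_k f(W_k)x_k$, where $f$ is a linear map supplied by the user and the $x_k$ anticommute. This expression keeps its form under a change of basis of the files. The user can therefore treat the demanded combinations as the first $P$ files, while the servers always work in the original basis. Dependent messages never enter the scheme, so no redundancy among them has to be proved, and no index or sign has to be assigned.

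The rounds, the number of stages, and the plan of cancelling earlier answers from compressed later ones are those of~\cite{G}, which builds on~\cite{SJpc,BU}. Hiding a query with a uniformly random invertible matrix is a device of Sun and Jafar~\cite[Lemma~1]{SJrobust}, who also use generic public matrices to compress answers~\cite{SJmds}. The expression above is a form of the classical Koszul map. Our contribution is the use of its basis independence, together with these devices, to obtain the short proof.

\noindent{\bf Notation:}
We write $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$, and set $\binom{a}{b}=0$ for $b>a$. The relation $X\sim Y$ means equality in distribution.

\section{Problem Setting}

The model is that of~\cite{G}. Each of $N\geq2$ non-colluding servers holds $K$ independent, uniformly distributed files $W_1,\dots,W_K\in\F_q^L$. There are $M\geq K$ messages
\begin{align}
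W_m=v_m(1)W_1+\dots+v_m(K)W_K,\quad m\in[M],
\end{align}
with public coefficient vectors $\mathbf v_m\in\F_q^K$. The first $K$ messages are the files themselves. A \emph{demand} is a set $\I=\{\theta_1,\dots,\theta_P\}\subseteq[M]$ for which $\mathbf v_{\theta_1},\dots,\mathbf v_{\theta_P}$ are linearly independent, and $\Omega$ is the set of all demands.

The user draws queries $Q_1^{\I},\dots,Q_N^{\I}$ independently of the files. Server $n$ sees only $Q_n^{\I}$, and returns an answer $A_n^{\I}$ that is a function of this query and the files. A scheme has \emph{zero error} if the queries and answers always determine $W_{\theta_1},\dots,W_{\theta_P}$. It is \emph{private} if
\begin{align}\label{eq:privacy}
(Q_n^{\I},A_n^{\I},W_1,\dots,W_M)\sim(Q_n^{\I'},A_n^{\I'},W_1,\dots,W_M)
\end{align}
for all $\I,\I'\in\Omega$ and $n\in[N]$. Its \emph{rate} is $PL/D$, where $D$ is the expected total number of downloaded symbols. The file length $L$ may be chosen as large as needed, and the upload is not counted.

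\section{Main Results}

\begin{theorem}\label{thm:main}
Let $N\geq2$ and $1\leq P<K\leq M$, and let the field $\F_q$ and the messages be arbitrary. Fix an integer $\mu\geq K$. Put $\alpha_i=0$ for $i>\mu-P+1$, $\alpha_{\mu-P+1}=(N-1)^{\mu-P}$, and
\begin{align}\label{eq:alpha}
\alpha_i=\frac{1}{N-1}\sum_{m=1}^{P}\binom{P}{m}\alpha_{i+m},\quad i\in[\mu-P].
\end{align}
Put also
\begin{align}\label{eq:r}
r_i=P\binom{\mu-P}{i-1}+\binom{\mu-P}{i}-\binom{\mu-K}{i}.
\end{align}
Then there is a private, zero-error MM-PC scheme of rate
\begin{align}\label{eq:rate}
R(\mu)=\frac{P\sum_{i=1}^{\mu-P+1}\alpha_i\binom{\mu-P}{i-1}}{\sum_{i=1}^{\mu-P+1}\alpha_i r_i}.
\end{align}
\end{theorem}

The case $\mu=M$ is exactly \cite[Theorem~3]{G}, where $R(M)$ is called $R_2$. The proof consists of Section~\ref{sec:general} and the three appendices. The example in Section~\ref{sec:example} is only an illustration.

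\begin{remark}[The choice of $\mu$]
The rate~\eqref{eq:rate} does not depend on the list of messages, which may contain every linear combination of the files. For the parameters $(M,K,P,N)=(5,3,2,2)$ worked out in~\cite{G}, the choice $\mu=5$ gives their rate $17/23$, while $\mu=3$ gives $3/4$.
\end{remark}

\begin{remark}[One message]
For $P=1$ and $\mu=K$ we have $\alpha_i=(N-1)^{i-1}$ and $r_i=\binom Ki$, so $R(K)=\frac{1-1/N}{1-1/N^K}$. This recovers the achievability of the PC capacity~\cite{SJpc}. Running this scheme independently for each of $P$ messages gives a rate above $1/2$. No rate exceeds $1$, so the factor-$2$ characterization of the MM-PC capacity in~\cite{G} follows as well.
\end{remark}

\section{The MM-PC Scheme Through an Example}\label{sec:example}

Let $K=\mu=3$ and $P=N=2$, with any $M$. View each file as a vector in $\F^6$, where $\F=\F_{q^3}$. Call the demanded messages $a,b$, and complete them to a basis $a,b,c$ of the combinations of the files.

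\textbf{Change of basis.} Let $x_1,x_2,x_3$ be anticommuting variables of square zero. Given a linear map $f$ on $\F^6$, a server computes
\begin{align*}
\Phi(f)&=f(W_1)x_1+f(W_2)x_2+f(W_3)x_3\\
&=f(a)y_1+f(b)y_2+f(c)y_3 .
\end{align*}
Here $y_1,y_2,y_3$ are the independent $\F_q$-linear combinations of the $x_k$ obtained by expressing the files through $a,b,c$. They also anticommute and have square zero.

\textbf{Queries.} The user picks a secret, uniformly random basis of $\F^6$. Write $w_1,\dots,w_6$ for the coordinates of a vector $w$ in that basis. Each server receives three linear maps, which send $w$ to the values below.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Round & Server 1 & Server 2\\
\hline
1 & $w_1$ & $w_3$\\
1 & $w_2$ & $w_4$\\
\hline
2 & $w_5y_3+w_3y_1+w_4y_2$ & $w_6y_3+w_1y_1+w_2y_2$\\
\hline
\end{tabular}
\end{center}
The maps are sent in the standard basis of $\F^6$ and in the variables $x_k$. Each server thus sees a uniformly random $5\times6$ matrix of rank $5$, whatever the demand.

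\textbf{Answers.} In round 1 the servers return $\Phi(f)$ in full, which reveals $a_j,b_j,c_j$ for $j\in[4]$. In round 2, server 1 computes
\begin{align*}
\Phi(f)={}&a_5\,y_3y_1+b_5\,y_3y_2\\
&+(b_3-a_4)\,y_1y_2+c_3\,y_1y_3+c_4\,y_2y_3 .
\end{align*}
The user already knows the second line, and $c_5$ has disappeared because $y_3y_3=0$. The unknown part lies in the plane spanned by $y_3y_1$ and $y_3y_2$, so two symbols should suffice.

The server does not know this plane. It applies a fixed linear map onto $\F^2$ whose kernel is spanned by $x_2x_3+\omega x_3x_1+\omega^2x_1x_2$, where $1,\omega,\omega^2$ is a basis of $\F$ over $\F_q$. That vector lies in no plane defined over $\F_q$, so the user obtains $a_5,b_5$. Server 2 supplies $a_6,b_6$ in the same way. Each server sends $3+3+2$ symbols, and the rate is $12/16=3/4$.

\section{The MM-PC Scheme: The General Case}\label{sec:general}

Let $\F=\F_{q^e}$ be an extension field with $|\F|>|\Omega|$. Take $L=e\ell$, where
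\begin{align}\label{eq:ell}
\ell=N\sum_{i=1}^{\mu-P+1}\alpha_i\binom{\mu-P}{i-1}.
\end{align}
An $\F_q$-linear identification of $\F_q^e$ with $\F$ turns the messages into vectors in $\F^\ell$ and preserves their linear relations. Longer files are handled block by block, with independent randomness. From now on, linearity and dimension refer to $\F$.

Let $\Lambda=\bigoplus_d\Lambda^d$ be the exterior algebra over $\F$ on generators $x_1,\dots,x_\mu$. We use only its basic properties~\cite[Ch.~XIX, \S1]{Lang}. It is associative, and $yy=0$ and $yy'=-y'y$ for $y,y'\in\Lambda^1$. For any basis $y_1,\dots,y_\mu$ of $\Lambda^1$, the monomials $y_B$ with $B\subseteq[\mu]$ and $|B|=d$ form a basis of $\Lambda^d$. Here $y_B$ is the product of the $y_j$, $j\in B$, in increasing order, and $y_\emptyset=1$.

For a linear map $f:\F^\ell\to\Lambda^{i-1}$, define
\begin{align}\label{eq:Phi}
\Phi(f)=\sum_{k=1}^K f(W_k)\,x_k\in\Lambda^i .
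\end{align}

\textbf{Step 1: Change of Basis.} For each demand, fix once and for all a basis $U_1,\dots,U_K$ of the combinations of the files with $U_p=W_{\theta_p}$ for $p\in[P]$. Then $W_k=\sum_jc_{kj}U_j$ for an invertible matrix $(c_{kj})$. Put $y_j=\sum_kc_{kj}x_k$ for $j\leq K$, and $y_j=x_j$ for $j>K$. The $y_j$ form a basis of $\Lambda^1$, and substitution in~\eqref{eq:Phi} gives
\begin{align}\label{eq:invariance}
\Phi(f)=\sum_{j=1}^K f(U_j)\,y_j .
\end{align}

Let $Z^d$ be the span of the monomials $y_B$ with $B\subseteq[P+1:\mu]$ and $|B|=d$. It has dimension $\binom{\mu-P}{d}$. Grouping monomials by their factors among $y_1,\dots,y_P$ shows that every element of $\Lambda^d$ has a unique expression
\begin{align}\label{eq:split}
\sum_{S\subseteq[P],\ |S|\leq d}y_S\,z_S,\qquad z_S\in Z^{d-|S|}.
\end{align}

\textbf{Step 2: Stages.} For each $i\in[\mu-P+1]$, every server is given $\alpha_i$ labels of its own, called \emph{stages of round $i$}. Write $i(t)$ for the round of stage $t$. The next lemma, proved in Appendix~\ref{app:lemmas}, says where each stage finds its side information.

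\begin{lemma}\label{lem:stages}
The numbers $\alpha_1,\dots,\alpha_{\mu-P+1}$ are positive integers. To every stage $t$ and every $S\subseteq[P]$ with $|S|<i(t)$ one can assign a stage $h(t,S)$ of round $i(t)-|S|$, so that $h(t,\emptyset)=t$ and, for each server, $h$ is injective on the pairs $(t,S)$ with $t$ at that server.
\end{lemma}

\textbf{Step 3: Queries.} The user draws, uniformly at random, a secret linear isomorphism
\begin{align}
\pi=(\pi_t)_t:\ \F^\ell\longrightarrow\bigoplus_t Z^{i(t)-1},
\end{align}
where $t$ runs over the stages of all servers. The dimensions agree by~\eqref{eq:ell}. For each stage $t$, the server that owns it receives the linear map $f_t:\F^\ell\to\Lambda^{i(t)-1}$ given by
\begin{align}\label{eq:query}
f_t(w)=\sum_{S\subseteq[P],\ |S|<i(t)}y_S\,\pi_{h(t,S)}(w).
\end{align}
The map is sent as its matrix in the standard basis of $\F^\ell$ and the public basis of monomials in $x_1,\dots,x_\mu$.

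\textbf{Step 4: Answers.} For $i\in[\mu-P+1]$, consider the subspace
\begin{align}
T_i=Z^{i-1}y_1+\dots+Z^{i-1}y_K\subseteq\Lambda^i,
\end{align}
which depends on the demand. The following lemma is also proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:compress}
For every demand, $\dim T_i=r_i$. There is a single linear map $G_i:\Lambda^i\to\F^{r_i}$ that is injective on $T_i$ for every demand.
\end{lemma}

The maps $G_i$ are fixed in advance and public. For each of its stages $t$, a server returns $G_{i(t)}\Phi(f_t)$, which it computes from~\eqref{eq:Phi}. This completes the scheme. Appendix~\ref{app:decode} proves decodability and computes the rate, and Appendix~\ref{app:privacy} proves privacy.

\begin{remark}
The compression in~\cite{G} uses an MDS matrix. Lemma~\ref{lem:compress} states the property that decoding needs, which the MDS property alone does not guarantee. For instance, over $\F_3$ the MDS matrix with rows $(1,-1,0)$ and $(1,1,-1)$ maps $(a,b,a+b)$ to $(a-b,0)$. The extension field $\F$ is needed only for this lemma.
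\end{remark}

\section{Conclusion}

The MM-PC rate of Gholami {\it et al.} follows from two properties of the map $\Phi$: it does not depend on the basis of the files, and it commutes with left multiplication. These replace the index assignment, the sign assignment and the redundancy theorem in the original proof, and they free the rate from the number of candidate messages. The queries here are dense matrices rather than lists of signed indices, which affects the upload but not the rate. We prove no new converse, and the exact MM-PC capacity is not determined here.

\appendices

\section{Proof of Decodability and Rate Calculation}\label{app:decode}

We show by induction on the round that the user can compute $\Phi(\pi_t)$ for every stage $t$. Let $i=i(t)$. By~\eqref{eq:query} and associativity,
\begin{align}\label{eq:key}
\Phi(f_t)=\Phi(\pi_t)+\sum_{\emptyset\neq S\subseteq[P],\ |S|<i}y_S\,\Phi(\pi_{h(t,S)}).
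\end{align}
The sum is empty for $i=1$. Otherwise it involves only earlier rounds, so the user knows it. Subtracting its image under $G_i$ from the answer leaves $G_i\Phi(\pi_t)$. By~\eqref{eq:invariance}, $\Phi(\pi_t)$ lies in $T_i$, where $G_i$ is injective. This determines $\Phi(\pi_t)$ and completes the induction.

Next, \eqref{eq:invariance} gives
\begin{align}
\Phi(\pi_t)=(-1)^{i-1}\sum_{p=1}^P y_p\,\pi_t(U_p)+\sum_{j=P+1}^K\pi_t(U_j)\,y_j ,
\end{align}
and the last sum lies in $Z^i$. By the uniqueness in~\eqref{eq:split}, the user can read off $\pi_t(U_p)$ for each $p\in[P]$. Doing so for all $t$ and inverting $\pi$ yields $U_p=W_{\theta_p}$. The answers depend on $\pi$ only through the queries, so the decoder may use any $\pi$ consistent with the queries. Hence the scheme has zero error.

A stage of round $i$ costs $r_i$ symbols of $\F$, so $D=eN\sum_i\alpha_ir_i$. With $L=e\ell$ and~\eqref{eq:ell}, the ratio $PL/D$ equals~\eqref{eq:rate}. \hfill$\square$

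\section{Proof of Privacy}\label{app:privacy}

Fix a server $n$ and a demand. The query $Q_n=(f_t)_{t\text{ at }n}$ is a linear map from $\F^\ell$ to the space $V=\bigoplus_{t\text{ at }n}\Lambda^{i(t)-1}$, and $V$ does not depend on the demand.

The map $Q_n$ is onto. Indeed, the stages $h(t,S)$ with $t$ at $n$ are distinct and $\pi$ is an isomorphism. The vectors $\pi_{h(t,S)}(w)$ can therefore be prescribed freely, and by~\eqref{eq:split} the sums~\eqref{eq:query} then take every value in $V$.

For any $g\in\mathrm{GL}_\ell(\F)$, replacing $\pi$ by $\pi\circ g$ preserves the distribution of $\pi$ and replaces $Q_n$ by $Q_n\circ g$. Any two linear surjections $\F^\ell\to V$ differ by such a $g$. Hence $Q_n$ is uniform on the set of these surjections, for every demand.

The query is independent of the files, and the answer is the same function of the query and the files for every demand. This proves~\eqref{eq:privacy}. \hfill$\square$

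\section{Proofs of Lemma~\ref{lem:stages} and Lemma~\ref{lem:compress}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:stages}]
Downward induction in~\eqref{eq:alpha} shows that $\alpha_i$ is a positive integer multiple of $(N-1)^{i-1}$ for $i\in[\mu-P+1]$.

Fix a server and a round $j$. The number of pairs $(t,S)$ with $t$ at this server, $S\neq\emptyset$ and $i(t)-|S|=j$ is $\sum_{m=1}^P\binom Pm\alpha_{j+m}$. This is $(N-1)\alpha_j$ by~\eqref{eq:alpha}, or zero if $j$ is the last round. The other servers have $(N-1)\alpha_j$ stages of round $j$, so we can assign distinct ones to these pairs. The pairs $(t,\emptyset)$ go to the server's own stages and cause no collision.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
The space $T_i$ is spanned by the monomials $y_B$, $|B|=i$, of two kinds. In the first, $B$ has exactly one element in $[P]$, and there are $P\binom{\mu-P}{i-1}$ of these. In the second, $B\subseteq[P+1:\mu]$ but $B\not\subseteq[K+1:\mu]$, and there are $\binom{\mu-P}{i}-\binom{\mu-K}{i}$ of these. Thus $\dim T_i=r_i$.

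Let $C\subseteq\Lambda^i$ be a maximal subspace that meets $T_i$ only in $0$ for every demand. Its codimension is at least $r_i$. If it were larger, the spaces $C+T_i$, one for each demand, would all be proper. Together they would contain at most $|\Omega|\,|\Lambda^i|/|\F|<|\Lambda^i|$ vectors, and a vector outside all of them could be adjoined to $C$, contrary to maximality. So $C$ has codimension $r_i$, and we take for $G_i$ the quotient map $\Lambda^i\to\Lambda^i/C\cong\F^{r_i}$.
\end{proof}

\end{document}
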